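# On the Critical Dimension for No-regret Learning in Selfish Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider repeated non-atomic routing games with non-decreasing Lipschitz latencies, and ask whether learning brings a given population to equilibrium in a time independent of the size of the network. The answer depends on the weighted graph that records which populations share edges. We bound the time-averaged Nash gap of a population in terms of an electrical capacity of this graph, and show that on every connected, locally finite weighted graph some game attains the bound up to an absolute constant. Consequently, sublinear regret forces convergence along a dense set of days, in all games with a given interaction graph, if and only if that graph is recurrent. For networks with bounded local structure and at most quadratic growth, we prove more: under mirror descent with small, common, non-summable learning rates, Hedge included, the gap of each population vanishes day by day, at a rate independent of the network size. The exponent two is sharp. For every $d>2$ there is an infinite network of growth $O(\rho^d)$, with affine latencies, on which Hedge does not converge even along a dense set of days.

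## 1 Introduction

In a routing game, populations of players travel between their sources and destinations, and each edge slows down as its load grows. A Nash equilibrium of this game is a reasonable prediction only if players can learn it from their own losses. Real networks are very large, and a prediction usually concerns a small part of them, such as the commuters of one town. This raises a question: does no-regret learning bring *each* population to equilibrium, however large the network around it?

In [2], Blum, Even-Dar and Ligett show that no-regret play is close to equilibrium on most days. In [8, 9], Krichene, Drighès and Bayen show that sublinear discounted regret implies convergence along a dense subsequence. They also prove convergence of the whole sequence for Hedge, for no-regret approximate replicator updates, and for mirror descent. Later work obtains faster rates and allows weaker feedback, see for example [11, 15]. These guarantees concern a potential, or a loss, aggregated over the network. When specialized to one population, they deteriorate as the network grows. We show that this deterioration can be avoided up to dimension two, and not beyond.

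Our results are stated in terms of the *interaction graph*, which joins two populations when they share a congestible edge.

- **What regret implies.** The average Nash gap of a population is controlled by the square root of a capacity in the interaction graph, and this is sharp in the worst case on every graph (Theorems 1 and 2). The dense-subsequence theorem of [8] therefore holds for all games on a connected graph exactly when the graph is recurrent (Corollary 1).
- **Convergence of strategies.** Under bounded local structure and quadratic growth, mirror descent with small common learning rates has last-iterate gap $O((\log\log\Gamma_T)^{-1/4})$, where $\Gamma_T$ is the sum of the rates. The constant is independent of the size of the network (Theorem 3).
- **Failure above dimension two.** For every growth exponent $d>2$, there is a network on which ordinary Hedge, started from uniform distributions, fails to converge (Theorem 4).

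The closest earlier work comes from dynamical systems. Gallay and Slijepčević [4], and Slijepčević on lattices [14], show that formally gradient systems in dimension at most two are locally near stationary states at *most* times, and that higher dimensions behave differently. The idea of balancing a localized energy against its flux, with critical dimension two, is theirs. Their results do not give ours: no-regret play need not dissipate any energy, stationary states of Hedge need not be Nash equilibria, and convergence at *all* times is false in their generality. Static questions of locality are studied by Hajek [5] for load balancing on infinite networks, and by Rebeschini and Tatikonda [12] for network flows.

We also borrow three techniques. The cutoff estimates are discrete versions of Caccioppoli's inequality. Comparing an iterate with those that follow it is the last-iterate method of Shamir and Zhang [13]. Initial data that alternate on growing annuli are a known obstruction to convergence of the heat equation, see Collet and Eckmann [3].

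Section 2 defines the model. Section 3 treats arbitrary no-regret play, Section 4 treats mirror descent, and Section 5 gives the counterexample for Hedge.

## 2 Online learning in large routing games

### 2.1 The game

We are given a directed graph with edge set $E$ and a set $K$ of populations. Both sets are finite or countable. Population $k$ is a continuum $\mathcal X_k$ of players, of mass $m_k>0$, with a finite set of paths $\mathcal P_k$. Let $E_k$ be the set of edges on these paths, and let $K_e=\{k:e\in E_k\}$. Each $K_e$ is assumed finite and non-empty, and we put $F_e=\sum_{k\in K_e}m_k$.

A player $x\in\mathcal X_k$ uses a distribution $\pi(x)\in\Delta^{\mathcal P_k}$, and $\mu^k$ is the mean of these distributions. The loads are
$$f_e^k(\mu)=m_k\sum_{p\ni e}\mu_p^k,\qquad f_e(\mu)=\sum_{k\in K_e}f^k_e(\mu).$$
The latency $c_e:[0,F_e]\to\mathbb R_+$ is non-decreasing and $L_e$-Lipschitz. We abbreviate $c_e(f_e(\mu))$ to $c_e(\mu)$. An edge of constant latency can be replaced by private copies, so we assume $L_e>0$ on shared edges. The loss of a path is $\ell_p^k(\mu)=\sum_{e\in p}c_e(\mu)$, so that
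$$m_k\langle\ell^k(\mu),\nu^k\rangle=\sum_{e\in E_k}c_e(\mu)f_e^k(\nu).\tag{1}$$

**Definition 1 (Nash gap).** The Nash gap of population $k$ is
$$g_k(\mu)=\langle\ell^k(\mu),\mu^k\rangle-\min_{p\in\mathcal P_k}\ell_p^k(\mu).$$
The set $\mathcal N$ of Nash equilibria consists of the $\mu$ at which all gaps vanish.

Convergence to $\mathcal N$ refers to the product topology on the compact metrizable space $\prod_k\Delta^{\mathcal P_k}$.

### 2.2 Discounted regret

A *play* is a sequence $(\mu^{(t)})_{t\ge0}$, indexed by days.

**Assumption 1.** The discount factors $\gamma_t$ are positive and non-increasing, and $\Gamma_T=\sum_{t\le T}\gamma_t\to\infty$.

For a function $h$ of the state, write $\operatorname{Av}_T h=\Gamma_T^{-1}\sum_{t\le T}\gamma_th(\mu^{(t)})$. The population regret, which is the mean of the players' regrets, is
$$r_k^{(T)}=\operatorname{Av}_T\langle\ell^k,\mu^k\rangle-\min_p\operatorname{Av}_T\ell_p^k .$$
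A play has *sublinear regret* if $\limsup_T r_k^{(T)}\le0$ for each $k$. A set of days $\mathcal T$ is *dense* if $\Gamma_T^{-1}\sum_{t\in\mathcal T,\,t\le T}\gamma_t\to1$.

### 2.3 The interaction graph

**Definition 2 (Interaction graph and capacity).** Distinct populations $j,k$ are adjacent if they share an edge. Their conductance is
$$w_{jk}=m_jm_k\sum_{e\in E_j\cap E_k}L_e .$$
For $\varphi:K\to\mathbb R$, let
$$\mathcal D(\varphi)=\sum_{\{j,k\}}w_{jk}(\varphi_j-\varphi_k)^2,\qquad(\mathcal L\varphi)_k=\sum_jw_{jk}(\varphi_k-\varphi_j).$$
For $o\in K$ and $\varepsilon:K\to\mathbb R_+$, define
$$\operatorname{cap}_o(\varepsilon)=\inf\Big\{\mathcal D(\varphi)+\sum_km_k\varepsilon_k\varphi_k^2\;:\;\varphi_o=1,\ \varphi\text{ finitely supported}\Big\}.$$

A connected weighted graph is *recurrent* if the random walk with steps proportional to $w$ returns to its starting point almost surely. This holds if and only if $\operatorname{cap}_o(0)=0$ for some, equivalently every, vertex $o$ [16, Section 2]. Finite graphs, $\mathbb Z$ and $\mathbb Z^2$ are recurrent, whereas $\mathbb Z^3$ is not.

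## 3 Convergence on average

### 3.1 A capacity bound

We use two local constants,
$$\Lambda_o=\sum_{e\in E_o}L_e,\qquad n_o=\max_{e\in E_o}F_e/m_o\ge1 .$$

**Theorem 1.** *Consider any play and any day $T$, and let $\varepsilon_k\ge\max(r_k^{(T)},0)$ for all $k$. Then, for every population $o$,*
$$\operatorname{Av}_Tg_o\le\varepsilon_o+\sqrt{5\,n_o\Lambda_o\operatorname{cap}_o(\varepsilon)} .$$

*Proof.* Regard $\operatorname{Av}_T$ as an expectation. Let $\sigma_e$ be the standard deviation of $c_e$, and let $a_{ek}=\operatorname{Cov}(c_e,f_e^k)$. Edges with $L_e=0$ contribute nothing below and are omitted. By (1),
$$\sum_ea_{ek}=m_k\big(\operatorname{Av}_T\langle\ell^k,\mu^k\rangle-\langle\operatorname{Av}_T\ell^k,\operatorname{Av}_T\mu^k\rangle\big)\le m_k\varepsilon_k.\tag{2}$$
We also have
$$\sum_ka_{ek}\ge\frac{\sigma_e^2}{L_e},\qquad|a_{ek}|\le\frac{\sigma_em_k}2,\qquad\sigma_e\le\frac{L_eF_e}2 .\tag{3}$$
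The first inequality follows by averaging $(c_e(f)-c_e(f'))^2\le L_e(c_e(f)-c_e(f'))(f-f')$ over two independent days. The others hold because $f_e^k$ and $c_e$ range over intervals of length at most $m_k$ and $L_eF_e$.

Fix a finitely supported $\varphi$ with $\varphi_o=1$, and set $Z=\mathcal D(\varphi)+\sum_km_k\varepsilon_k\varphi_k^2$. Define
$$\bar\varphi_e=\frac1{F_e}\sum_{k\in K_e}m_k\varphi_k,\qquad Q_e=F_e\sum_{k\in K_e}m_k(\varphi_k-\bar\varphi_e)^2=\sum_{\{j,k\}\subset K_e}m_jm_k(\varphi_j-\varphi_k)^2 .$$
Then $\sum_eL_eQ_e=\mathcal D(\varphi)$. Expanding $\varphi_k^2$ around $\bar\varphi_e$, and using (3) and Cauchy–Schwarz, gives
$$\sum_k\varphi_k^2a_{ek}\ge\frac{\bar\varphi_e^2\sigma_e^2}{L_e}-|\bar\varphi_e|\sigma_e\sqrt{Q_e}-\frac{L_eQ_e}4\ge\frac{\bar\varphi_e^2\sigma_e^2}{2L_e}-L_eQ_e .$$
Summing over $e$ and applying (2), we get $\sum_e\bar\varphi_e^2\sigma_e^2/L_e\le2Z$.

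For $e\in E_o$ we have $(1-\bar\varphi_e)^2\le Q_e/(m_oF_e)$, so (3) gives $(1-\bar\varphi_e)^2\sigma_e^2/L_e\le n_oL_eQ_e/4$. Since $1\le2\bar\varphi_e^2+2(1-\bar\varphi_e)^2$,
$$\sum_{e\in E_o}\sigma_e^2/L_e\le4Z+n_oZ/2\le5n_oZ.$$
Finally, every path loss of $o$ differs from its average by at most $\sum_{e\in E_o}|c_e-\operatorname{Av}_Tc_e|$. Therefore
$$\operatorname{Av}_Tg_o=r_o^{(T)}+\min_p\operatorname{Av}_T\ell_p^o-\operatorname{Av}_T\min_p\ell_p^o\le\varepsilon_o+\sum_{e\in E_o}\sigma_e\le\varepsilon_o+\sqrt{5n_o\Lambda_oZ}.$$
Take the infimum over $\varphi$. ∎

### 3.2 A matching lower bound

Given a locally finite weighted graph $(K,w)$, define its *consensus game* as follows. All masses equal one. For each ordered pair $(k,j)$ of neighbors there is an edge $e_{kj}$ with latency $f\mapsto w_{jk}f/2$. Population $k$ has a path $+$ through all the edges $e_{kj}$, and a path $-$ through all the edges $e_{jk}$. Private edges of zero latency link these into paths from its source to its destination.

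The interaction graph of this game is $(K,w)$. If $z_k$ is the share of population $k$ on path $+$, then $e_{kj}$ has load $z_k+1-z_j$. Hence
$$\ell_+^k-\ell_-^k=(\mathcal Lz)_k.\tag{4}$$

**Theorem 2.** *Let $(K,w)$ be a connected, locally finite weighted graph with at least two vertices. Let $o\in K$ and $\varepsilon:K\to\mathbb R_+$. There is a routing game with this interaction graph, unit masses, linear latencies and $n_o=2$, and a play of period two, such that on every day $T$,*
$$r_k^{(T)}\le\varepsilon_k\ \ (k\ne o),\qquad r_o^{(T)}\le\varepsilon_o+\frac{\Lambda_o\gamma_0}{\Gamma_T},\qquad g_o(\mu^{(T)})\ge\frac1{10}\sqrt{\Lambda_o\operatorname{cap}_o(\varepsilon)} .$$

*Proof.* Write $\kappa=\operatorname{cap}_o(\varepsilon)$. There is a function $\varphi:K\to[0,1]$ such that
$$\varphi_o=1,\qquad(\mathcal L\varphi)_k+\varepsilon_k\varphi_k=\kappa\,\mathbf 1_{k=o}.\tag{5}$$
To see this, minimize the functional of Definition 2 over functions supported in a finite set. By truncation, some minimizer takes values in $[0,1]$. Stationarity gives the equation at each $k\ne o$ in the set, and then the minimum equals $(\mathcal L\varphi)_o+\varepsilon_o$. Exhaust $K$ by finite sets and take a pointwise subsequential limit.

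Put $L=\varepsilon_o+\sum_jw_{oj}$. Testing with the indicator of $o$ shows that $\kappa\le L$. In the consensus game, extend the trip of population $o$ by a choice between two private parallel edges, each with latency $f\mapsto Lf$. Then $2L\le\Lambda_o\le3L$.

Let $\xi_t=(-1)^t$, $v=1-\varphi/2$ and $\zeta=\sqrt{\kappa/(8L)}$. On day $t$, let $z_k=(1+\xi_tv_k)/2$, and let population $o$ put a share $(1+\xi_t\zeta)/2$ on the first parallel edge. By (4), the daily regrets against the choices $+$ and $-$ are
$$-\tfrac18v_k(\mathcal L\varphi)_k\pm\tfrac18\xi_t(\mathcal L\varphi)_k .$$
For $k\neq o$, both are at most $\varepsilon_k$ by (5). For $k=o$, the first term equals $(\varepsilon_o-\kappa)/16$.

The choice between the parallel edges adds $L\zeta^2/2\pm\xi_tL\zeta/2$ to the regret of $o$, and $L\zeta^2/2=\kappa/16$. So the daily regret of $o$ against any path is $\varepsilon_o/16+b\xi_t$, for a constant $b$ with $|b|\le L$. Since $|\sum_{t\le T}\gamma_t\xi_t|\le\gamma_0$, the regret bound follows.

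On every day, at least half of population $o$ uses the worse parallel edge, at an excess cost of $L\zeta$. Thus $g_o\ge\sqrt{L\kappa/32}\ge\sqrt{\Lambda_o\kappa/96}$. ∎

In this game $\varepsilon_o\le\min(\Lambda_o,\kappa)$, so Theorems 1 and 2 agree up to an absolute factor as $T\to\infty$. The construction shows that regret can be transmitted like electric power. The other populations supply $o$ with negative regret, and $o$ spends it on a bad choice every day.

### 3.3 Dense subsequences and recurrence

**Corollary 1.** *For a connected, locally finite weighted graph $(K,w)$, the following are equivalent.*

1. *The graph is recurrent.*
2. *In every routing game with this interaction graph, every play with sublinear regret converges to $\mathcal N$ along a dense set of days.*

*Proof.* Suppose the graph is recurrent. Given $o$ and $\theta>0$, choose a finitely supported $\varphi$ with $\varphi_o=1$ and $\mathcal D(\varphi)<\theta$. The positive parts of the regrets tend to zero on its support. Theorem 1 gives $\limsup_T\operatorname{Av}_Tg_o\le\sqrt{5n_o\Lambda_o\theta}$, so $\operatorname{Av}_Tg_o\to0$.

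Enumerate $K$ and let $G=\sum_i2^{-i}\min(1,g_{k_i})$. This continuous function vanishes exactly on $\mathcal N$, and $\operatorname{Av}_TG\to0$. Choose $T_1<T_2<\cdots$ with $\operatorname{Av}_TG\le n^{-2}$ for $T\ge T_n$. Discard the days in $[T_n,T_{n+1})$ on which $G>1/n$. For $T$ in that interval, Markov's inequality bounds the relative weight of all days discarded so far by $1/n$. The remaining days are dense, and $G\to0$ along them. Compactness gives convergence to $\mathcal N$.

If the graph is not recurrent, apply Theorem 2 with $\varepsilon=0$. ∎

The last counterexample can be generated by algorithms with sublinear regret against all bounded loss sequences. Each player follows the prescribed play unless her cumulative discounted regret exceeds $\Lambda_o\gamma_0$, and in that case switches permanently to a no-regret algorithm. No switch occurs in the example.

**Example (lattices).** With unit masses, unit conductances and constant $\varepsilon\in(0,1/2]$, equation (5) gives $\operatorname{cap}_o(\varepsilon)=1/(\mathcal L+\varepsilon)^{-1}_{oo}$. The Fourier formula for this resolvent yields the following orders of magnitude, for bounded $n_o$ and $\Lambda_o$.

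| Interaction graph | Worst average gap at regret $\varepsilon$ |
|---|---|
| $\mathbb Z$ | $\varepsilon^{1/4}$ |
| $\mathbb Z^2$ | $(\log(1/\varepsilon))^{-1/2}$ |
| $\mathbb Z^d$, $d\ge3$ | $1$ |
| $(\mathbb Z/n\mathbb Z)^3$ | $\min(1,\sqrt{n^3\varepsilon})$ |

## 4 Convergence of strategies in dimension two

In a finite network, one passes from a dense subsequence to the whole sequence by showing that the potential converges [8]. A local potential is not monotone, because it can flow in from the rest of the network. We must show that it cannot concentrate on one population, even on rare days.

### 4.1 Mirror descent

Each player $x\in\mathcal X_k$ has a Bregman divergence $D_x$, and updates by
$$\pi^{(t+1)}(x)=\arg\min_{\pi\in\Delta^{\mathcal P_k}}\ \gamma_t\langle\ell^k(\mu^{(t)}),\pi\rangle+D_x(\pi,\pi^{(t)}(x)).$$
The convex function generating $D_x$ is differentiable at the iterates, and all data are measurable in $x$. The Kullback–Leibler divergence gives Hedge, $\pi_p^{(t+1)}\propto\pi_p^{(t)}e^{-\gamma_t\ell_p^k(\mu^{(t)})}$. The next two assumptions involve a constant $A\ge2$.

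**Assumption 2 (Bounded local structure).** The quantities $m_k$, $1/m_k$, $|E_k|$, $|K_e|$, $L_e$ and $\max c_e$ are all at most $A$.

**Assumption 3.** For all players, $D_x(\nu,\nu')\ge\|\nu-\nu'\|_1^2/A$ and $\sup_\nu D_x(\nu,\pi^{(0)}(x))\le A$.

Hedge from the uniform distribution satisfies Assumption 3, as does projected gradient descent after enlarging $A$. Let $|k|$ be the graph distance from $o$ to $k$ in the interaction graph.

**Theorem 3.** *There are constants $\gamma_*\in(0,1]$ and $C$, depending only on $A$, with the following property. Suppose that Assumptions 1–3 hold, that $\gamma_t\le\gamma_*$, and that*
$$\#\{k:|k|\le\rho\}\le A\rho^2\qquad\text{for all }\rho\ge1.\tag{6}$$
*Then, on every day $T$ with $\Gamma_T\ge3$,*
$$g_o(\mu^{(T)})\le C(\log\log\Gamma_T)^{-1/4}.$$
*In particular, if (6) holds around every population, then $\mu^{(t)}\to\mathcal N$, and the gaps vanish uniformly.*

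Condition (6) holds, for instance, for trips of bounded length in the plane with a bounded density of populations.

In the rest of this section, $\lesssim$ and $C$ stand for constants that depend only on $A$. Fix $T$ and write $\Gamma=\Gamma_T$. Since $g_o\lesssim1$, we may assume $\Gamma\ge16$. Influence travels at most one step per day in the interaction graph, so deleting the populations with $|k|>T+1$ does not change $g_o(\mu^{(T)})$. We may therefore assume that the game is finite.

Define the daily decrement
$$\delta_k(t)=m_k\langle\ell^k(\mu^{(t)}),\mu^{k(t)}-\mu^{k(t+1)}\rangle .$$

**Lemma 1.** *For every $k$, every $\nu\in\Delta^{\mathcal P_k}$ and all days $t_1\le t_2$,*
$$\|\mu^{k(t+1)}-\mu^{k(t)}\|_1^2\lesssim\gamma_t\delta_k(t),\tag{7}$$
$$\sum_{t\le T}\gamma_tm_k\langle\ell^k(\mu^{(t)}),\mu^{k(t)}-\nu\rangle\le A^2+\sum_{t\le T}\delta_k(t),\tag{8}$$
$$\sum_{t=t_1}^{t_2}\gamma_tm_k\langle\ell^k(\mu^{(t)}),\mu^{k(t)}-\mu^{k(t_1)}\rangle\le\sum_{t=t_1}^{t_2}\delta_k(t).\tag{9}$$

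*Proof.* Optimality of the update gives the three-point inequality [1]
$$\gamma_t\langle\ell^k(\mu^{(t)}),\pi^{(t+1)}-\nu\rangle\le D_x(\nu,\pi^{(t)})-D_x(\nu,\pi^{(t+1)})-D_x(\pi^{(t+1)},\pi^{(t)}).$$
For (7), take $\nu=\pi^{(t)}$, integrate over the players, and use Jensen's inequality. For (8), add $\gamma_t\langle\ell^k(\mu^{(t)}),\pi^{(t)}-\pi^{(t+1)}\rangle$ to both sides, telescope, integrate, and use $\gamma_t\le1$. For (9), do the same starting on day $t_1$, with $\nu=\pi^{(t_1)}(x)$. ∎

### 4.2 A localized potential

Fix a Nash equilibrium $\mu^*$ of the finite game, and define
$$u_e(\mu)=c_e(\mu)-c_e(\mu^*),\qquad b_k(\mu)=m_k\langle\ell^k(\mu^*),\mu^k-\mu^{*k}\rangle\ge0,$$
$$B_e(\nu,\mu)=\int_{f_e(\mu)}^{f_e(\nu)}\big(c_e(f)-c_e(\mu)\big)\,df.$$
Since $c_e$ is non-decreasing and $A$-Lipschitz,
$$\frac{(c_e(\nu)-c_e(\mu))^2}{2A}\le B_e(\nu,\mu)\le\frac A2(f_e(\nu)-f_e(\mu))^2.\tag{10}$$

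A *cutoff* is a function $\varphi:K\to(0,1]$ with $\varphi_j\le3\varphi_k$ whenever $j$ and $k$ are adjacent. Put $\varphi_e=\max_{K_e}\varphi$ and $\nabla_e\varphi=\max_{K_e}\varphi-\min_{K_e}\varphi$. We use the notation
$$\|\varphi\|^2=\sum_k\varphi_k^2,\qquad\|\nabla\varphi\|^2=\sum_e(\nabla_e\varphi)^2,\qquad\|u\|_\varphi^2=\sum_e\varphi_e^2u_e^2,$$
$$\langle\ell,\nu\rangle_\varphi=\sum_k\varphi_k^2m_k\langle\ell^k,\nu^k\rangle,\qquad B_\varphi=\sum_e\varphi_e^2B_e,\qquad\delta_\varphi=\sum_k\varphi_k^2\delta_k .$$

**Definition 3 (Localized potential and flux).**
$$V_\varphi(\mu)=\sum_k\varphi_k^2b_k(\mu)+B_\varphi(\mu,\mu^*),\qquad J_\varphi(u,\nu)=\sum_e\sum_{k\in K_e}(\varphi_e^2-\varphi_k^2)\,u_e\,f_e^k(\nu).$$

For $\varphi\equiv1$, the function $V_\varphi$ is the usual potential minus its minimum, and the flux is zero. In general, $V_\varphi$ is non-decreasing in $\varphi$, and
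$$\|u(\mu)\|_\varphi^2\lesssim V_\varphi(\mu)\lesssim\|\varphi\|^2 .$$
We extend $f_e^k$ linearly, which makes $J_\varphi$ bilinear. Since $0\le\varphi_e^2-\varphi_k^2\le6\varphi_k\nabla_e\varphi$,
$$|J_\varphi(u,\nu)|\lesssim\sum_e\sum_{k\in K_e}\varphi_k(\nabla_e\varphi)\,|u_e|\,\|\nu^k\|_1.\tag{11}$$
In particular,
$$|J_\varphi(u,\nu)|\lesssim\|u\|_\varphi\|\nabla\varphi\|\qquad\text{if }\ \max_k\|\nu^k\|_1\le2.\tag{12}$$

**Lemma 2.** *For all states $\mu$ and $\nu$,*
$$V_\varphi(\nu)-V_\varphi(\mu)=\langle\ell(\mu),\nu-\mu\rangle_\varphi+B_\varphi(\nu,\mu)+J_\varphi(u(\mu),\nu-\mu).$$

*Proof.* We have $B_e(\nu,\mu^*)-B_e(\mu,\mu^*)=B_e(\nu,\mu)+u_e(\mu)f_e(\nu-\mu)$. By (1), the left side of the lemma therefore equals
$$B_\varphi(\nu,\mu)+\sum_{e,k}\big(\varphi_k^2c_e(\mu^*)+\varphi_e^2u_e(\mu)\big)f_e^k(\nu-\mu).$$
Substitute $c_e(\mu^*)=c_e(\mu)-u_e(\mu)$. ∎

For $\rho\ge1$, let $\chi^\rho_k=e^{-|k|/\rho}$. This is a cutoff. The populations in $K_e$ are mutually adjacent, so $\nabla_e\chi^\rho\le\chi_e^\rho/\rho$. By (6),
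$$\sum_k\chi_k^\rho+\sum_e\chi_e^\rho\lesssim\rho^2.\tag{13}$$

**Lemma 3.** *If $\gamma_*$ is small enough, the following hold.*

*(a) For every cutoff, $\operatorname{Av}_TV_\varphi\lesssim\|\varphi\|^2/\Gamma+\|\nabla\varphi\|^2$.*

*(b) If $\varphi=\chi^\rho$ and $\sum_{t=t_1}^T\gamma_t\le2\rho^2$, then*
$$\max_{t_1\le t\le T}V_\varphi(\mu^{(t)})+\sum_{t=t_1}^T\delta_\varphi(t)\lesssim V_\varphi(\mu^{(t_1)}).$$

*Proof.* Apply Lemma 2 with $\mu=\mu^{(t)}$ and $\nu=\mu^{(t+1)}$. The first term on the right is $-\delta_\varphi(t)$. By (7) and (10), the second is at most $C\gamma_t\delta_\varphi(t)$. We choose $\gamma_*$ to make this at most $\delta_\varphi(t)/4$. By (7) and (11), the third is at most
$$C\Big(\sum_e(\nabla_e\varphi)^2u_e(\mu^{(t)})^2\Big)^{1/2}\big(\gamma_t\delta_\varphi(t)\big)^{1/2}.$$
Young's inequality now gives
$$V_\varphi(\mu^{(t+1)})+\tfrac12\delta_\varphi(t)\le V_\varphi(\mu^{(t)})+C\gamma_t\sum_e(\nabla_e\varphi)^2u_e(\mu^{(t)})^2.\tag{14}$$
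For $\varphi=\chi^\rho$, the last term is at most $C\gamma_t\rho^{-2}V_\varphi(\mu^{(t)})$. Iterating proves (b).

For a general cutoff, summing (14) and using $|u_e|\le A$ gives
$$\sum_{t\le T}\delta_\varphi(t)\lesssim\|\varphi\|^2+\Gamma\|\nabla\varphi\|^2.$$
Lemma 2 with $\nu=\mu^*$, together with (12), gives
$$V_\varphi(\mu)\le\langle\ell(\mu),\mu-\mu^*\rangle_\varphi+CV_\varphi(\mu)^{1/2}\|\nabla\varphi\|.$$
Hence $V_\varphi(\mu)\le2\langle\ell(\mu),\mu-\mu^*\rangle_\varphi+C\|\nabla\varphi\|^2$. Average over the days and apply (8) to obtain (a). ∎

### 4.3 Proof of Theorem 3

Lemma 3 shows that the potential within distance $\sqrt\Gamma$ of $o$ is bounded on day $T$, but not that it is small. We approach day $T$ through a random sequence of times, and show that the latencies have bounded quadratic variation along this sequence. That bound limits the flux toward $o$.

**Step 1: the outer scale.** Let $\chi=\chi^{\sqrt\Gamma}$. Define $\mu[s]=\mu^{(t)}$ for $s\in[\Gamma_{t-1},\Gamma_t)$, where $\Gamma_{-1}=0$. Lemma 3(a) and (13) give $\operatorname{Av}_TV_\chi\lesssim1$. Hence $V_\chi(\mu[s])\lesssim1$ for some $s<\Gamma/2$. Let $t_*$ be the day containing this $s$. By Lemma 3(b),
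$$\max_{t_*\le t\le T}V_\chi(\mu^{(t)})+\sum_{t=t_*}^T\delta_\chi(t)\lesssim1.\tag{15}$$

**Step 2: random times.** Draw $s_0$ uniformly from $[\Gamma/2,3\Gamma/4]$. Given $s_i$, draw $s_{i+1}$ uniformly from $[s_i,(s_i+\Gamma)/2]$. Put
$$X_i=\mu[s_i],\qquad U_i=u(X_i),\qquad\tau_i=\Gamma-s_i,\qquad q=\tfrac34,\qquad N=\lfloor\tfrac12\log_2\Gamma\rfloor .$$
For $i\le N$,
$$\tau_i\ge2^{-i-2}\Gamma\ge1,\qquad\mathbb E\tau_i\le\tfrac12q^i\Gamma.\tag{16}$$

Let $\varphi\le\chi$ be a cutoff. Condition on $s_i$, and let $t_1$ be its day. The function
$$s'\mapsto\int_{s_i}^{s'}\langle\ell(\mu[s]),\mu[s]-X_i\rangle_\varphi\,ds$$
is zero until $\Gamma_{t_1}$, and is affine on each later day. At the end of each day it is at most $C$, by (9) and (15). It is therefore at most $C$ everywhere. Evaluating at $s'=(s_i+\Gamma)/2$ and dividing by $\tau_i/2$ gives
$$\mathbb E\langle\ell(X_{i+1}),X_{i+1}-X_i\rangle_\varphi\le C2^i/\Gamma .$$
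Apply Lemma 2 with $\mu=X_{i+1}$ and $\nu=X_i$, and sum over $i$. For $n\le N$ we obtain
$$\mathbb EV_\varphi(X_n)+\sum_{i<n}\mathbb EB_\varphi(X_i,X_{i+1})\le\mathbb EV_\varphi(X_0)+\sum_{i<n}\mathbb EJ_\varphi(U_{i+1},X_{i+1}-X_i)+\frac C{\sqrt\Gamma}.\tag{17}$$

**Step 3: quadratic variation of the latencies.** The days from that of $s_i$ to day $T$ have total weight at most $\tau_i+1\le2\tau_i$. By (7), Cauchy–Schwarz and (15),
$$\sum_k\chi_k^2\|X_{i+1}^k-X_i^k\|_1^2\lesssim\tau_i .$$
Also $\|U_i\|_\chi\lesssim1$ for all $i$, by (15). Thus (11) gives
$$|J_\chi(U_{i+1},X_{i+1}-X_i)|\lesssim\sqrt{\tau_i/\Gamma}.$$
By (16), the right side has expectation at most $q^{i/2}$, which is summable. Set $d_i=(\mathbb E\|U_{i+1}-U_i\|_\chi^2)^{1/2}$. Then (10), and (17) with $\varphi=\chi$, yield
$$\sum_{i<N}d_i^2\lesssim1.\tag{18}$$

**Step 4: a logarithmic cutoff.** Let $\rho_i=(q^i\Gamma)^{1/2}$, which is at least $1$ for $i\le N$. Fix $1\le n\le N$ and take
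$$\varphi=\frac1n\sum_{i=1}^n\chi^{\rho_i}.$$
This is a cutoff, and $\chi^{\rho_n}\le\varphi\le\chi$. By (13), $\|\varphi\|\lesssim\sqrt\Gamma/n$. For $i\le j$, (13) also gives
$$\sum_e\nabla_e\chi^{\rho_i}\,\nabla_e\chi^{\rho_j}\le\frac1{\rho_i\rho_j}\sum_e\chi_e^{\rho_j}\lesssim q^{(j-i)/2}.$$
Hence $\|\nabla\varphi\|^2\lesssim1/n$. By Lemma 3(a), $\mathbb EV_\varphi(X_0)\le4\operatorname{Av}_TV_\varphi\lesssim1/n$.

Now sum the flux by parts:
$$\sum_{i<n}J_\varphi(U_{i+1},X_{i+1}-X_i)=J_\varphi(U_n,X_n)-J_\varphi(U_0,X_0)-\sum_{i<n}J_\varphi(U_{i+1}-U_i,X_i).$$
Bound each term by (12), using $\|\cdot\|_\varphi\le\|\cdot\|_\chi$. Then (17) gives
$$\mathbb EV_\varphi(X_n)\lesssim\frac1{\sqrt n}\Big(1+\sum_{i<n}d_i\Big).\tag{19}$$

**Step 5: the last day.** Let
$$W=b_o(\mu^{(T)})+\sum_{e\in E_o}u_e(\mu^{(T)})^2 .$$
By (16) and Markov's inequality, $\tau_n\le\rho_n^2$ with probability at least $1/2$. On this event, Lemma 3(b) applies from the day of $s_n$, with $\rho=\rho_n$. Since $\chi^{\rho_n}$ equals $1$ at $o$ and on $E_o$,
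$$W\lesssim V_{\chi^{\rho_n}}(\mu^{(T)})\lesssim V_{\chi^{\rho_n}}(X_n)\le V_\varphi(X_n).$$
As $W$ is not random, (19) implies $W\lesssim n^{-1/2}(1+\sum_{i<n}d_i)$ for every $1\le n\le N$. Square, divide by $n$, and sum:
$$W^2\sum_{n=1}^N\frac1n\lesssim1+\sum_{n=1}^N\Big(\frac1n\sum_{i<n}d_i\Big)^2\le1+4\sum_{i<N}d_i^2\lesssim1 .$$
The middle step is Hardy's inequality [6, Theorem 326], and the last is (18). Therefore $W\lesssim(\log\log\Gamma)^{-1/2}$.

Since $g_o(\mu^*)=0$, we have $g_o(\mu)\le b_o(\mu)/m_o+2\sum_{e\in E_o}|u_e(\mu)|$. As $W\lesssim1$, it follows that $g_o(\mu^{(T)})\lesssim\sqrt W$. ∎

## 5 Non-convergence of Hedge above dimension two

The play in Theorem 2 is coordinated. We now show that above dimension two, Hedge fails without any coordination.

**Theorem 4.** *For every real $d>2$ there is an infinite routing game, with a population $o$, that has the following properties.*

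1. *It satisfies Assumption 2, and has unit masses, affine latencies and losses in $[0,1]$.*
2. *There are $O(\rho^d)$ populations within distance $\rho$ of $o$.*
3. *For all learning rates $\gamma_t\le1$ satisfying Assumption 1, Hedge started from the uniform distributions has $\limsup_T\operatorname{Av}_Tg_o>0$.*

*In particular, the play does not converge to $\mathcal N$ along any dense set of days. For integer $d$, the interaction graph can be taken to be $\mathbb Z^d$ with one pendant vertex.*

### 5.1 The underlying graph

For integer $d$, let $H=\mathbb Z^d$. Otherwise, let $H$ be the spherically symmetric tree with $N_r=2^{\lfloor(d-1)\log_2r\rfloor}$ vertices at each level $r\ge1$. In both cases $H$ has bounded degree and growth $O(\rho^d)$ around its root $0$. In this section, $|k|$ is the distance from $0$, and $(S_i)$ is simple random walk on $H$ started at $0$.

**Lemma 4.** *The walk is transient. For every $\theta>0$ there is an $M$ such that, for all large $n$, with probability at least $1-\theta$,*
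$$\max_{i\le n}|S_i|\le M\sqrt n\qquad\text{and}\qquad\inf_{i\ge n}|S_i|\ge\sqrt n/M .$$

*Proof.* We use two facts.

(i) There is a function $\Psi(k)\asymp|k|^2$ such that $\Psi(S_i)-i$ is a martingale.

(ii) From distance at least $\rho'$, the probability of ever coming within distance $\rho$ of the root is $O((\rho/\rho')^{d-2})$, for $1\le\rho<\rho'$.

On $\mathbb Z^d$, take $\Psi$ to be the squared Euclidean norm; (ii) is the standard hitting estimate [10, Section 1.5]. On the tree, the level is a birth-and-death chain with conductance $N_r\asymp r^{d-1}$ between levels $r-1$ and $r$. For (i), take $\Psi(0)=0$ and
$$\Psi(r+1)-\Psi(r)=1+2(N_1+\dots+N_r)/N_{r+1}.$$
For integer radii, the probability in (ii) is at most $\sum_{r>\rho'}N_r^{-1}\big/\sum_{r>\rho}N_r^{-1}$, which has the stated order.

Transience follows from (ii). By (i) and optional stopping, the time to reach distance $\rho$ has mean $O(\rho^2)$, and it is at most $n$ with probability $O(n/\rho^2)$. So the first event fails with probability $O(M^{-2})$. Moreover, the walk reaches distance $\sqrt{n/M}$ by time $n$, except with probability $O(1/M)$. By (ii), it later comes within distance $\sqrt n/M$ with probability $O(M^{-(d-2)/2})$. ∎

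### 5.2 Proof of Theorem 4

**The game.** Attach a new vertex $o$ to the root. Let $1/a$ be the maximum degree of the resulting graph. Let $\mathcal G<\infty$ be the expected number of visits of $(S_i)$ to the root, and let $\lambda=1/(24\mathcal G)$. Take the consensus game with conductance $a$ on the edges of $H$ and $a\lambda$ on $\{o,0\}$. Add a constant latency $a\lambda/2$ to path $-$ of population $o$. All losses lie in $[0,1]$.

Let $R_n=2^{n^2}$. For $k\in H$, duplicate path $+$ if $R_{n-1}\le|k|<R_n$ for some even $n\ge2$, and duplicate path $-$ otherwise. This is done by doubling one private edge. Let $z_k(t)$ be the total share on the copies of path $+$. Under the uniform distribution, $z_k(0)$ equals $2/3$ in the first case and $1/3$ in the second, while $z_o(0)=1/2$.

Write $y_k=\log(z_k/(1-z_k))$. By (4), Hedge becomes
$$y_k(t+1)=y_k(t)-\gamma_t(\mathcal Lz(t))_k\qquad(k\in H),\tag{20}$$
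$$y_o(t+1)=y_o(t)+a\lambda\gamma_t\big(z_0(t)-z_o(t)+\tfrac12\big).\tag{21}$$

**A random walk representation.** By the mean value theorem, (20) gives
$$z_k(t+1)=z_k(t)+\gamma_th_{k,t}\sum_jw_{kj}\big(z_j(t)-z_k(t)\big),$$
where $h_{k,t}=z(1-z)$ for some $z$ between $z_k(t)$ and $z_k(t+1)$. The right side is a convex combination.

Consider a walker that moves backward in time. Between day $s+1$ and day $s$, it jumps from $k$ to $j$ with probability $\gamma_sh_{k,s}w_{kj}$. It stops on reaching $o$ or day $0$. Then $z_k(t)$ is the expected value of $z$ at the place and day where a walker started from $(k,t)$ stops.

The successive positions of the walker follow simple random walk on $H$, except that each departure from the root is diverted to $o$ with probability at most $\lambda$. From any starting point, the probability of stopping at $o$ is therefore at most $\lambda\mathcal G=1/24$. It follows that $z_k(t)\in[1/4,3/4]$ for all $k\in H$ and all $t$. Hence $3/16\le h_{k,t}\le1/4$.

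Until the walker stops, its jump probability on day $s$ thus lies between $3a\gamma_s/16$ and $\gamma_s/4$. Generate the jump days from independent uniform variables. If the walker avoids $o$, its number of jumps lies between two sums of independent Bernoulli variables, with means $3a\Gamma_{t-1}/16$ and $\Gamma_{t-1}/4$. By Chebyshev's inequality, both sums belong to $[a\Gamma_t/8,\Gamma_t]$ with probability tending to one.

Apply Lemma 4 with $\theta=1/100$, at the times $\lfloor a\Gamma_t/8\rfloor$ and $\lceil\Gamma_t\rceil$. We obtain a constant $M\ge1$ such that, for all large $t$, with probability at least $11/12$, the walker started from $(0,t)$ reaches day $0$ at a vertex $k\in H$ with
$$\sqrt{\Gamma_t}/M\le|k|\le M\sqrt{\Gamma_t}.$$

Put $\alpha=1/(3M^2)$ and $\beta=M^2$. Let $R=R_n$, with $n$ even and large. Since $R_{n+1}/R_n\to\infty$, the initial data give
$$z_0(t)\ge\tfrac7{12}\ \text{ if }\Gamma_t\in[\alpha R^2,2\alpha R^2],\qquad z_0(t)\le\tfrac5{12}\ \text{ if }\Gamma_t\in[\beta R^2,2\beta R^2].\tag{22}$$
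Call these two sets of days the first and second windows.

**The gap of population $o$.** By (21), the steps of $y_o$ have size at most $1$, and are positive when $y_o\le0$. So $y_o\ge-1$ always. In the first window, each step is at least $a\lambda\gamma_t/12$, so that window ends with $y_o\ge a\lambda\alpha R^2/12-2$. There are now two cases.

- If $y_o$ falls to $\log23$ or below before the second window ends, then its downward steps up to that day total at least $a\lambda\alpha R^2/12-2-\log23$.
- Otherwise, $z_o\ge23/24$ throughout the second window. By (21) and (22), every step there is at most $-a\lambda\gamma_t/24$. These downward steps total at least $a\lambda(\beta R^2-1)/24$.

In both cases, the downward steps taken from positive values of $y_o$ total at least $cR^2$, with $c>0$ independent of $n$. On the day of such a step, path $+$ is the worse path and carries at least half of the population. Thus
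$$\gamma_t\,g_o(\mu^{(t)})\ge\tfrac12|y_o(t+1)-y_o(t)| .$$
On the last day $T$ of the second window, we conclude that $\operatorname{Av}_Tg_o\ge c/(4\beta)$. This holds for every large even $n$.

Finally, $g_o$ is bounded and continuous, so convergence to $\mathcal N$ along a dense set of days would force $\operatorname{Av}_Tg_o\to0$. ∎

**Remark (finite networks).** Deleting the populations at distance more than $T+1$ from $o$ does not change $\operatorname{Av}_Tg_o$. Theorem 4 thus gives finite networks, with the same local bounds and growth constant, whose average gap exceeds a fixed constant at arbitrarily late times. So the exponent $2$ in Theorem 3 cannot be increased, even for finite networks, and even if the rate is replaced by any function tending to zero.

## 6 Summary

Sublinear regret alone guarantees that every population reaches equilibrium on a dense set of days exactly when the interaction graph is recurrent, and a capacity gives the worst-case gap. For networks with bounded local structure, mirror descent with small common learning rates converges day by day under quadratic growth, uniformly in the network size. Hedge can fail at every larger growth exponent.

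Two questions remain open. We do not know the optimal rate in Theorem 3, and the rate proved here is very slow. We also do not know whether Hedge converges day by day on all recurrent networks with bounded local structure, including those that grow faster than quadratically.
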